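# A note on the efficiency of rank-based estimation of bivariate tail dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bücher (2012) proved that, for a bivariate tail copula with continuous partial derivatives on $(0,\infty)^2$, the limiting covariance function of the rank-based estimator never exceeds that of the estimator built from the true marginals. We give a shorter proof under the same assumption. Euler's identity and a one-line estimate show that the rank-based limit is non-negatively correlated with the limiting marginal processes, and the theorem follows by bilinearity. The argument also gives an explicit factor by which the covariance is at least reduced.

*Keywords and Phrases:* asymptotic covariance, Euler's identity, ranks, tail copula, tail dependence

*AMS Subject Classification:* Primary 62G32; secondary 62G05

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random vector $(X,Y)$ with continuous marginal cdfs $F,G$ and copula $C$. We assume that the lower tail copula

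$$\Lambda(x,y)=\lim_{u\downarrow 0}\frac{C(ux,uy)}{u},\qquad x,y\in[0,\infty),$$

exists, and we set $\Lambda(x,\infty)=x$ and $\Lambda(\infty,y)=y$ as usual. Upper tails are covered by passing to $(-X,-Y)$. It is immediate from the definition that $\Lambda$ is non-decreasing in each argument and that

$$0\le\Lambda(x,y)\le x\wedge y,\qquad \Lambda(cx,cy)=c\,\Lambda(x,y)\quad(c\ge0).\tag{1.1}$$

When $F$ and $G$ are known, $\Lambda$ can be estimated by

$$\tilde\Lambda(x,y)=\frac1k\sum_{i=1}^n\mathbb I\{F(X_i)\le kx/n,\ G(Y_i)\le ky/n\},$$

where $k\to\infty$ and $k/n\to0$. Substituting the empirical cdfs for $F$ and $G$ gives the rank-based estimator $\hat\Lambda$, which goes back to Huang (1992).

Two Gaussian fields describe these estimators in large samples. The first is the centered field $\mathbb B$ on $[0,\infty]^2\setminus\{(\infty,\infty)\}$ with

$$\operatorname{Cov}\{\mathbb B(x,y),\mathbb B(s,t)\}=\Lambda(x\wedge s,y\wedge t).\tag{1.2}$$

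If $\Lambda$ has continuous partial derivatives $\dot\Lambda_1,\dot\Lambda_2$ on $(0,\infty)^2$, the second is

$$\mathbb G(x,y)=\mathbb B(x,y)-\dot\Lambda_1(x,y)\,\mathbb B(x,\infty)-\dot\Lambda_2(x,y)\,\mathbb B(\infty,y).\tag{1.3}$$

On the axes we set both derivatives equal to zero. This does not affect $\mathbb G$: the derivative along an axis vanishes anyway, and the other one multiplies a variable of variance zero.

Suppose in addition that $\Lambda\not\equiv0$ on $(0,\infty)^2$ and that $|\Lambda(x,y)-tC(x/t,y/t)|=O(A(t))$ locally uniformly as $t\to\infty$, where $A(t)\to0$ and $\sqrt k\,A(n/k)\to0$. Then $\sqrt k(\tilde\Lambda-\Lambda)\rightsquigarrow\mathbb B$ and $\sqrt k(\hat\Lambda-\Lambda)\rightsquigarrow\mathbb G$ in $\ell^\infty([0,T]^2)$ for every $T>0$; see Schmidt and Stadtmüller (2006) and Bücher and Dette (2013). These limit theorems motivate the comparison of $\mathbb B$ and $\mathbb G$, but they are not used in our proof.

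Theorem 2.1 of Bücher (2012) states that the covariance function of $\mathbb G$ is bounded pointwise by that of $\mathbb B$. Its closest predecessor is Proposition 1 of Genest and Segers (2010), which concerns the empirical copula process of a smooth left-tail decreasing copula. Both proofs expand the difference of the covariances into eight terms and match the four positive terms with the four negative ones, arguing according to the relative position of $(x,y)$ and $(s,t)$. For tail copulas this takes a reduction to $x\le s$, a split into $y\le t$ and $y>t$, and six estimates, which draw on the bounds $x\dot\Lambda_1\le\Lambda$, $y\dot\Lambda_2\le\Lambda$ and $\dot\Lambda_1,\dot\Lambda_2\le1$. We know of no other proof of Bücher's theorem.

In this note the theorem is deduced from a single fact: $\mathbb G(x,y)$ has non-negative covariance with every marginal variable $\mathbb B(s,\infty)$ and $\mathbb B(\infty,t)$. One estimate proves this for all positions of the two points at once. The eight-term expansion, the matching and the ordering of the arguments all disappear. In place of the bounds on the derivatives we use Euler's identity for homogeneous functions, a standard tool for tail dependence functions; see, e.g., Joe et al. (2010).

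Section 2 contains the proof, followed by some remarks and an illustration in the Clayton model.

## 2 Main result

The inequality between the outer terms of (2.1) below is Bücher's theorem. Inserting the middle term lets us replace $\mathbb G$ by $\mathbb B$ in one argument of the covariance at a time.

**Theorem 2.1.** *Let $\Lambda$ be a bivariate tail copula with continuous partial derivatives on $(0,\infty)^2$. Then, for all $x,y,s,t\ge0$,*

$$\operatorname{Cov}\{\mathbb G(x,y),\mathbb G(s,t)\}\le\operatorname{Cov}\{\mathbb G(x,y),\mathbb B(s,t)\}\le\operatorname{Cov}\{\mathbb B(x,y),\mathbb B(s,t)\}.\tag{2.1}$$

*Taking $(s,t)=(x,y)$ gives $\operatorname{Var}\mathbb G(x,y)\le\operatorname{Var}\mathbb B(x,y)$.*

*Proof.* Write $a=\dot\Lambda_1(x,y)\ge0$ and $b=\dot\Lambda_2(x,y)\ge0$. Differentiating the homogeneity relation in (1.1) at $c=1$ gives Euler's identity

$$ax+by=\Lambda(x,y),\tag{2.2}$$

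which is trivial on the axes. If $\Lambda(x,y)=0$, then $ax=by=0$, so all three terms on the right of (1.3) have variance zero and there is nothing to prove.

Suppose then that $\Lambda(x,y)>0$, so that $x>0$, and put $m=x\wedge s$. We have

$$\Lambda(x,y)\{am+b\Lambda(s,y)\}=ax\,\Lambda(m,my/x)+b\,\Lambda(x\vee s,y)\,\Lambda(m,y)\le(ax+by)\,\Lambda(m,y).\tag{2.3}$$

The equality uses homogeneity and $\{x,s\}=\{m,x\vee s\}$. The inequality uses $my/x\le y$ and $\Lambda(x\vee s,y)\le y$. By (2.2) the factor $\Lambda(x,y)$ cancels, and hence

$$\operatorname{Cov}\{\mathbb G(x,y),\mathbb B(s,\infty)\}=\Lambda(m,y)-am-b\Lambda(s,y)\ge0.\tag{2.4}$$

Applied to the tail copula of $(Y,X)$, this reads $\operatorname{Cov}\{\mathbb G(x,y),\mathbb B(\infty,t)\}\ge0$.

The first inequality in (2.1) follows, because $\mathbb B(s,t)-\mathbb G(s,t)$ is a linear combination of $\mathbb B(s,\infty)$ and $\mathbb B(\infty,t)$ with non-negative coefficients. The second holds because $\mathbb B(x,y)-\mathbb G(x,y)=a\,\mathbb B(x,\infty)+b\,\mathbb B(\infty,y)$ and all covariances in (1.2) are non-negative. $\square$

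**Remark 2.2.**

a) The middle term of (2.1) quantifies the gain from using ranks. It equals

$$\Lambda(x\wedge s,y\wedge t)-a\Lambda(x\wedge s,t)-b\Lambda(s,y\wedge t),$$

which by monotonicity is at most $(1-a-b)\Lambda(x\wedge s,y\wedge t)$. For $x,y>0$, identity (2.2) gives $a+b\ge\Lambda(x,y)/(x\vee y)$. Under the assumption of Theorem 2.1 we therefore have, for $x,y>0$ and $s,t\ge0$,

$$\operatorname{Cov}\{\mathbb G(x,y),\mathbb G(s,t)\}\le\Big\{1-\frac{\Lambda(x,y)}{x\vee y}\Big\}\operatorname{Cov}\{\mathbb B(x,y),\mathbb B(s,t)\}.$$

For the coefficient of tail dependence $\lambda=\Lambda(1,1)$, ranks thus reduce the limiting variance from $\lambda$ to at most $\lambda(1-\lambda)$.

b) The estimate (2.3) has a statistical reading. If $\Lambda(x,y)>0$, Euler's identity shows that

$$\mathbb G(x,y)=\frac{ax}{\Lambda(x,y)}\Big\{\mathbb B(x,y)-\frac{\Lambda(x,y)}{x}\mathbb B(x,\infty)\Big\}+\frac{by}{\Lambda(x,y)}\Big\{\mathbb B(x,y)-\frac{\Lambda(x,y)}{y}\mathbb B(\infty,y)\Big\}.$$

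This is a convex combination of the residuals from regressing $\mathbb B(x,y)$ on each of its two marginal variables separately. Read term by term, (2.3) says that each residual has non-negative covariance with $\mathbb B(s,\infty)$.

c) Unlike the matching argument, our proof is specific to tail copulas, since the analogue of (2.4) fails for some left-tail decreasing copulas. Let $\mathbb C$ be the centered Gaussian field with covariance $C(u\wedge s,v\wedge t)-C(u,v)C(s,t)$, and let $\hat{\mathbb C}(u,v)=\mathbb C(u,v)-\dot C_1(u,v)\mathbb C(u,1)-\dot C_2(u,v)\mathbb C(1,v)$. With $C$ and its derivatives evaluated at $(u,v)$,

$$\operatorname{Cov}\{\hat{\mathbb C}(u,v),\mathbb C(u,1)\}=(1-u)(C-u\dot C_1)-\dot C_2\,(C-uv).$$

The copula $C(u,v)=uv\{1+(1-u)(1-v)\}$ is left-tail decreasing (Genest and Segers, 2010, Example 1). For this copula the covariance equals $u^2(1-u)^2v(1-v)(2v-1)$, which is negative for $0<u<1$ and $0<v<1/2$.

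**Example 2.3.** Consider the Clayton tail copula $\Lambda(x,y)=(x^{-\theta}+y^{-\theta})^{-1/\theta}$, $\theta>0$, at $x=y=s=t=1$. Here $\lambda=2^{-1/\theta}$, and symmetry together with (2.2) gives $a=b=\lambda/2$. The covariance in (2.4) and its counterpart for the second marginal both equal $\lambda(1-\lambda)/2$. The chain (2.1) becomes

$$\lambda(1-\lambda)(1-\lambda/2)\le\lambda(1-\lambda)\le\lambda,$$

and its outer terms agree with Example 2.3 of Bücher (2012). For $\theta=1$ the three values are $3/16$, $1/4$ and $1/2$.
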